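# Decomposable Relaxations of Cycle Polytopes of Binary Matroids

Claude

*Autonomous unpublished manuscript*

Grötschel and Truemper showed that the cycle polytope $P(M)$ of a binary matroid and its relaxation $Q(M)$ by odd cocircuit inequalities both commute with minors, 2-sums, and Y-sums. We ask which other relaxations do. Here a relaxation assigns to every binary matroid, invariantly under isomorphism, a closed subset of the unit cube that contains $P(M)$ and no further 0/1-vector. We prove that $P$ and $Q$ are the only polyhedral relaxations that commute with these operations. Every further convex one contains $Q$ and arises from it by applying one homeomorphism of $[0,1]$ to all coordinates. The main step needs no convexity: a relaxation contained in $Q$ that commutes with contraction and Y-sums is equal to $P$ or to $Q$.

## 1. Introduction

Consider a binary matroid $M$ with ground set $E$, and call the disjoint unions of its circuits **cycles**. The **cycle polytope** of $M$ is

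$$P(M)=\operatorname{conv}\{\chi^C \mid C\text{ a cycle of }M\}.\tag{1.1}$$

Its standard LP-relaxation $Q(M)$ consists of the vectors $x\in[0,1]^E$ that satisfy the **odd cocircuit inequalities**

$$\sum_{e\in F}(1-x_e)+\sum_{e\in C\setminus F}x_e\ge 1\qquad (C\text{ a cocircuit},\ F\subseteq C,\ |F|\text{ odd}).\tag{1.2}$$

For cographic matroids these are the cut polytope and the metric polytope. Barahona and Grötschel [2], building on Seymour [19], showed that $P(M)=Q(M)$ exactly when $M$ has none of $F_7^*$, $M(K_5)^*$, $R_{10}$ as a minor.

Grötschel and Truemper [9] gave a proof by decomposition. They showed, by two quite different arguments, that $P$ and $Q$ obey the same composition rules. Equality therefore passes from small building blocks to their sums. It is natural to look for a relaxation stronger than $Q$, say one that is exact for $F_7^*$, which still obeys these rules. We show that the only such relaxation is $P$ itself.

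A **relaxation** $R$ assigns to every binary matroid $M$ a closed set $R(M)$ with $P(M)\subseteq R(M)\subseteq[0,1]^E$ whose only 0/1-vectors are the incidence vectors of cycles. Every isomorphism from $M$ to $M'$ is required to carry $R(M)$ to $R(M')$. We call $R$ **convex** or **polyhedral** if all sets $R(M)$ are, and we write $R\subseteq R'$ if $R(M)\subseteq R'(M)$ for all $M$.

For sets $X_i\subseteq\mathbb R^{E_i}$ and $F=E_1\cap E_2$, the **$F$-sum** of [9] is

$$X_1\oplus_FX_2=\{(x^1,x^2)\mid (x^1,y)\in X_1\text{ and }(x^2,y)\in X_2\text{ for some }y\in\mathbb R^F\}.$$

The matroid 2-sum $\oplus_e$ and Y-sum $\oplus_Y$ are recalled in Section 2. We call a relaxation **decomposable** if the following identities always hold:

$$R(M/e)=\{x\mid (x,x_e)\in R(M)\text{ for some }x_e\},\tag{1.3.1}$$

$$R(M\setminus e)=\{x\mid (x,0)\in R(M)\},\tag{1.3.2}$$

$$R(M_1\oplus_eM_2)=R(M_1)\oplus_eR(M_2),\tag{1.3.3}$$

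$$R(M_1\oplus_YM_2)=R(M_1)\oplus_YR(M_2).\tag{1.3.4}$$

In this language, Theorems (4.1)–(4.3) of [9] and the first paragraph of the proof of its Theorem (4.14) say the following.

**(1.4) THEOREM** (Grötschel and Truemper). *The relaxations $P$ and $Q$ are decomposable.*

Our first result is a converse.

**(1.5) THEOREM.** *Let $R\subseteq Q$ be a relaxation, not necessarily convex, that satisfies (1.3.1) and (1.3.4). Then $R=P$ or $R=Q$.*

Thus if such a relaxation cuts off a single point of $Q(M)$ for a single matroid $M$, it is exact for all binary matroids.

For convex relaxations we can drop the assumption $R\subseteq Q$. Let $S$ be the tetrahedron with vertices $(0,0,0)$, $(1,1,0)$, $(1,0,1)$, $(0,1,1)$. Functions on $[0,1]$ are applied to vectors coordinatewise. An increasing homeomorphism $\varphi$ of $[0,1]$ is **admissible** if $\varphi(1-t)=1-\varphi(t)$ and $\varphi(S)$ is convex.

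**(1.6) THEOREM.**

(a) *The decomposable convex relaxations are precisely $P$ and the relaxations $\varphi(Q)$ with $\varphi$ admissible. Each $\varphi(Q)$ contains $Q$.*

(b) *The only decomposable polyhedral relaxations are $P$ and $Q$.*

Separation over $Q(M)$ is $\mathcal{NP}$-hard by a result of Puchert and Tillmann [17]. A polynomial time separation algorithm for $P(M)$ would solve the max-cut problem by the ellipsoid method [8]. So part (b) has the following consequence.

**(1.7) COROLLARY.** *Unless $\mathcal P=\mathcal{NP}$, no decomposable polyhedral relaxation can be separated in polynomial time for all binary matroids.*

Earlier work treats particular relaxations. Barahona [1] composed cut polytopes along triangles, and Kashyap [10] carried the decomposition results of [9] over to binary codes. Gouveia, Laurent, Parrilo, and Thomas [7] studied a semidefinite hierarchy for $P(M)$. The function $\varphi(t)=(1-\cos\pi t)/2$ is admissible, and for graphs the corresponding set $\varphi(Q)$ is known from positive semidefinite matrix completion [3, 12]. We know of no earlier result that determines all relaxations with given composition rules.

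The proof of Theorem (1.5) reads (1.3.4) as an amalgamation property of normed vector spaces over $GF(2)$. Amalgamation of related structures is studied by Niemiec [16] for valued groups, and by Bryant, Nies, and Tupper [4] for random variables and $L_1$-metrics. We also borrow two ideas from metric geometry. Lemma (4.1) is a relative of the theorem that median metric spaces embed in $L_1$; see [5]. Lemmas (4.3) and (4.4) are modelled on the theorem of Lindenstrauss [13] that an intersection property of four balls implies the same property of $n$ balls, which Miesch and Pavón [15] extended to complete metric spaces. We prove the versions needed here directly.

Section 2 translates points of $Q(M)$ into norms, and Section 3 turns Y-sums into a method for enlarging normed spaces. Theorems (1.5) and (1.6) are proved in Sections 4 and 5. Section 6 contains examples and a weaker theorem for relaxations defined only on graphs. Apart from the real spaces containing the relaxations, all vector spaces are finite and over $GF(2)$.

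## 2. Binary Matroid Sums and Norms

Let $M_1,M_2$ be binary matroids on $E_1,E_2$, and put $F=E_1\cap E_2$. The sets $C_1\triangle C_2$, where $C_i$ is a cycle of $M_i$ and $C_1\cap F=C_2\cap F$, are the cycles of a binary matroid $M$ on $E_1\triangle E_2$.

- $M$ is the **2-sum** $M_1\oplus_eM_2$ if $F=\{e\}$ and both $M_i$ are connected with at least three elements.
- $M$ is the **Y-sum** $M_1\oplus_YM_2$ if $F=Y$ is a triad of both $M_i$ and contains no circuit of either, both $M_i$ have at least seven elements, and $M$ is 3-connected.

We keep the 3-connectivity requirement of [9], so that (1.3.4) is assumed only for the sums considered there.

Vectors $v_e$, $e\in E$, of a space $V$ **describe** $M$ if they represent $M^*$. They need not span $V$. The cocycles of $M$ are then the index sets of the subfamilies with sum zero. The cycles are the sets $\{e\mid\lambda(v_e)=1\}$ with $\lambda$ a linear functional on $V$. Contracting $e$ amounts to omitting $v_e$. Let $M_V$ be the matroid described by all nonzero vectors of $V$. We view a point of its unit cube as a function $x:V\to[0,1]$ with $x(0)=0$.

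Such a function is a **norm** if $(x(u),x(v),x(u+v))\in S$ for all $u,v$. Equivalently, for all $u,v$,

$$x(u+v)\le x(u)+x(v),\qquad x(u)+x(v)+x(u+v)\le2.\tag{2.1}$$

Nonzero vectors may have norm 0. From (2.1) we get

$$x(z)=0\ \Rightarrow\ x(v+z)=x(v),\qquad x(z)=1\ \Rightarrow\ x(v+z)=1-x(v).\tag{2.2}$$

Conversely, either formula extends a norm on $V$ to a norm on $V\oplus\langle z\rangle$.

**(2.3) LEMMA.** *$Q(M_V)$ is the set of norms on $V$.*

*Proof.* The nontrivial inequalities (2.1) are the inequalities (1.2) of the triads. Conversely, extend a norm by a vector $z$ of norm 1. For a cocircuit $C$ and an odd set $F\subseteq C$ we have $z=\sum_{v\in F}(v+z)+\sum_{v\in C\setminus F}v$. Subadditivity gives (1.2). ∎

The points of $P(M_V)$ will be called **measure norms**. They are the functions $x(v)=\mu(A_v)$, where $\mu$ is a probability measure on a finite set and $A_{u+v}=A_u\triangle A_v$. In dimension at most 2 every norm is a measure norm.

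**(2.4) LEMMA.** *Let sets $R(M)\subseteq Q(M)$ be given for all $M$, invariant under isomorphism and satisfying (1.3.1). Call $(V,x)$ an **$R$-space** if $x\in R(M_V)$. If the vectors $v_e\in V$ describe $M$, then*

$$R(M)=\{(x(v_e))_{e\in E}\mid (V,x)\text{ is an }R\text{-space}\}.$$

*In particular, subspaces of $R$-spaces are $R$-spaces.*

*Proof.* Let $M'$ be described by the $v_e$ together with one new copy of each nonzero vector of $V$. Both $M$ and $M_V$ are contractions of $M'$. Each $e\in E$ is a coloop of $M'$ or forms a cocircuit with the new copy of $v_e$. Hence $x_e=x(v_e)$ on $Q(M')$, and (1.3.1) gives the claim. ∎

## 3. Y-Sums of Normed Spaces

In this section and the next, $R$ satisfies the hypotheses of Theorem (1.5). Since $P\subseteq R$, every space with a measure norm is an $R$-space.

**(3.1) LEMMA.** *Let $V=V_1+V_2$, where $\dim V_i\ge3$ and $W=V_1\cap V_2$ has dimension 2. Let $(V_i,x_i)$ be $R$-spaces with $x_1=x_2$ on $W$. Then there is an $R$-space $(V,x)$ with $x=x_i$ on $V_i\setminus W$ for $i=1,2$.*

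*Proof.* The set $Y=W\setminus\{0\}$ is a triad of $M_{V_i}$. It contains no circuit, because $V_i\setminus W$ spans $V_i$. Functionals on $V$ correspond to pairs of functionals on $V_1,V_2$ that agree on $W$. So the sum $M$ of $M_{V_1}$ and $M_{V_2}$ along $Y$ is described by $(V_1\cup V_2)\setminus W$.

We check that $M$ is 3-connected. Its ground set is a union of at least two cosets of $W$. In $M^*$, any two of these cosets form a copy of the 3-connected matroid $AG(3,2)$. Given a $k$-separation with $k\le2$, each copy therefore has at most $k-1$ elements on one side. This side is the same for copies that share a coset, hence for all copies. Any two elements lie in a common copy, so that side has at most $k-1$ elements, a contradiction.

Thus (1.3.4) applies, and Lemma (2.4) extends the resulting point of $R(M)$ to $V$. ∎

A Y-sum discards the coordinates in $W$. The next two lemmas recover them by means of (2.2).

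**(3.2) LEMMA.** *Let $(V,x)$ be an $R$-space.*

(a) *Both extensions to $V\oplus\langle z\rangle$ given by (2.2) are $R$-spaces.*

(b) *For every linear map $\pi:U\to V$, the pair $(U,x\circ\pi)$ is an $R$-space.*

*Proof.* (a) If $\dim V\le2$, both extensions are measure norms. Otherwise choose a 2-dimensional subspace $W$ and apply Lemma (3.1) to $V$ and $W\oplus\langle z\rangle$. The resulting norm has the desired values on $V\setminus W$ and on $z+W$. By (2.2) it has them everywhere.

(b) We have $U\cong\pi(U)\oplus\ker\pi$. Restrict $x$ to $\pi(U)$ and add vectors of norm 0 by (a). ∎

From now on we usually write $\|v\|$ for the norm. An $R$-space is **reduced** if only $0$ has norm 0 and some vector $\mathbf 1$ has norm 1. This vector is unique by (2.2), and we put $\bar v=v+\mathbf 1$.

In any $R$-space the vectors of norm 0 form a subspace. The quotient by it is isomorphic, with its norm, to a complementary subspace, so it is an $R$-space. Together with Lemma (3.2)(a), this shows that every $R$-space has a norm-preserving linear map into a reduced one.

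**(3.3) LEMMA.** *Let $V$ be a reduced $R$-space and $V'$ an $R$-space. Suppose $u,v\in V$ and $u',v'\in V'$ satisfy*

$$\|u\|=\|u'\|,\qquad\|v\|=\|v'\|,\qquad\|u+v\|=\|u'+v'\|.$$

*Then there are a reduced $R$-space $\tilde V\supseteq V$ and a norm-preserving linear map $V'\to\tilde V$ that sends $u'$ to $u$ and $v'$ to $v$.*

*Proof.* Let $W=GF(2)^2$. Let $\alpha:W\to V$ and $\alpha':W\to V'$ send the unit vectors to $u,v$ and to $u',v'$. Give $V_1=V\oplus W\oplus\langle z_1\rangle$ the norm $\|a+w+\epsilon z_1\|=\|a+\alpha w\|$. Define $V_2=V'\oplus W\oplus\langle z_2\rangle$ in the same way from $\alpha'$. These are $R$-spaces by Lemma (3.2), and their norms agree on $W$.

Apply Lemma (3.1). The resulting norm also has the old values on $W$, since $z_1$ has norm 0 and $z_1+W\subseteq V_1\setminus W$. For $w\in W$, the vectors $w+\alpha w$ and $w+\alpha'w$ have norm 0, and hence so does $\alpha w+\alpha'w$. Let $\tilde V$ be the quotient by the vectors of norm 0. ∎

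We say that a vector with certain properties can be **adjoined** to a reduced $R$-space if it exists in some larger reduced $R$-space. After adjoining a vector we continue in the larger space.

Define the **overlap** of $u$ and $v$, and a relation $\le$, by

$$(u|v)=\tfrac12(\|u\|+\|v\|-\|u+v\|),\qquad s\le u\iff\|u\|=\|s\|+\|u+s\|.$$

For a measure norm, $(u|v)=\mu(A_u\cap A_v)$, and $\le$ is inclusion up to null sets. In every reduced space the following rules hold.

**(3.4.1)** $0\le(s|u)\le\|s\|$. The upper bound is attained exactly when $s\le u$, and the lower bound exactly when $s\le\bar u$. If $s\le u$, then $u+s\le u$.

**(3.4.2)** If $s\le u$, then $(s|v)\le(u|v)$ and $(u+s|v)\ge(u|v)-\|s\|$. In particular, $\le$ is transitive.

**(3.4.3)** If $s\le u$ and $s'\le u+s$, then $s+s'\le u$ and $\|s+s'\|=\|s\|+\|s'\|$. In particular, $s,s'\le s+s'$.

The first two rules follow from the definitions, subadditivity, and (2.2). For the third, equality must hold throughout

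$$\|u\|=\|s\|+\|s'\|+\|u+s+s'\|\ge\|s+s'\|+\|u+s+s'\|\ge\|u\|.$$

**(3.5) LEMMA.** *If $0\le t\le(u|v)$, then a vector $s\le u,v$ of norm $t$ can be adjoined. If $t=(u|v)$, we may also require $u+s\le\bar v$.*

*Proof.* Give the points $1,\dots,5$ the masses

$$t,\quad (u|v)-t,\quad\|u\|-(u|v),\quad\|v\|-(u|v),\quad1-\tfrac12(\|u\|+\|v\|+\|u+v\|).$$

These are nonnegative and add up to 1. Apply Lemma (3.3) to the space of all subsets of $\{1,\dots,5\}$, with $u'=\{1,2,3\}$ and $v'=\{1,2,4\}$. Take for $s$ the image of $\{1\}$. ∎

## 4. Relaxations between $P(\cdot)$ and $Q(\cdot)$

A set of positive measure cannot lie in two sets and also in their symmetric difference. Accordingly, we call a triple $(s,u,v)$ in a reduced $R$-space a **defect** if

$$s\ne0,\qquad s\le u,\qquad s\le v,\qquad s\le u+v.$$

We show that $R=P$ if there is no defect, and that $R=Q$ if there is one.

**(4.1) LEMMA.** *If no reduced $R$-space has a defect, then $R=P$.*

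*Proof.* We first claim that $a,b\le w$ implies $a+b\le w$. Otherwise $(a+b|\bar w)>0$, and we can adjoin a nonzero $s\le a+b,\bar w$. Since $(a|\bar w)=(b|\bar w)=0$, we have $\bar w\le\bar a,\bar b$. As $\bar a+\bar b=a+b$, the triple $(s,\bar a,\bar b)$ is a defect. This proves the claim.

Let $V$ be a reduced $R$-space. Start with the single piece $\mathbf 1$. For each vector $v$ of the original space $V$ in turn, use Lemma (3.5) to split every current piece $p$ into pieces $s$ and $p+s$, with $s\le p,v$ and $p+s\le\bar v$. Discard pieces equal to 0. We end with nonzero vectors $s_1,\dots,s_m$ such that

$$\sum_js_j=\mathbf 1,\qquad\sum_j\|s_j\|=1.$$

By transitivity, for each $j$ and each $v\in V$ exactly one of $s_j\le v$ and $s_j\le\bar v$ holds. Put $\lambda_j(v)=1$ in the first case and $\lambda_j(v)=0$ in the second.

Each $\lambda_j$ is linear. Indeed, suppose $\lambda_j(u)+\lambda_j(v)+\lambda_j(u+v)$ is odd. Replacing $u$ by $\bar u$, or $v$ by $\bar v$, changes two of the three terms. So we may assume that the first two terms are 1. Then the third is 1 as well, and $(s_j,u,v)$ is a defect.

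Fix $v\in V$. Let $J=\{j\mid\lambda_j(v)=1\}$ and $a=\sum_{j\in J}s_j$. Subadditivity gives $\|a\|\le\sum_{j\in J}\|s_j\|$ and $\|\bar a\|\le\sum_{j\notin J}\|s_j\|$. Both are equalities, since $\|a\|+\|\bar a\|=1$. By the claim, $a\le v$ and $\bar a\le\bar v$, so $\|a\|=\|v\|$. Hence

$$\|v\|=\sum_j\|s_j\|\,\lambda_j(v),$$

which is a measure norm. Thus every $R$-space has a measure norm, and $R=P$ by Lemma (2.4). ∎

In the next three lemmas we assume that some reduced $R$-space has a defect $(s^*,u^*,v^*)$, and we put $t_0=\|s^*\|$. The lemmas apply to *every* reduced $R$-space. The first brings the defect into a standard form that can be transplanted.

**(4.2) LEMMA.** *Let $0<t\le t_0$ and $\|u\|=\|v\|=\|u+v\|=2t$. Then a vector $s\le u,v,u+v$ of norm $t$ can be adjoined.*

*Proof.* We begin in the space containing the defect. Adjoin $s_0\le s^*$ of norm $t$ by Lemma (3.5), and put

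$$s_1=u^*+s_0,\qquad s_2=v^*+s_0,\qquad s_3=u^*+v^*+s_0.$$

Then $s_0+s_1+s_2+s_3=0$, and $(s_0|s_i)=0$ for $i=1,2,3$.

For each pair $\{i,j\}\subseteq\{1,2,3\}$ in turn, adjoin $m\le s_i,s_j$ of norm $(s_i|s_j)$, and replace $s_i,s_j$ by $s_i+m,s_j+m$. This keeps the sum of the four vectors and makes the overlap of the pair 0. Since $s_i+m\le s_i$ and $s_j+m\le s_j$, overlaps that were 0 remain 0.

In the end $\|s_i+s_j\|=\|s_i\|+\|s_j\|$ for all $i\ne j$. The four vectors sum to zero, so $\|s_i\|+\|s_j\|=\|s_k\|+\|s_l\|$ whenever $\{i,j,k,l\}=\{0,1,2,3\}$. Hence all four norms equal $t$. The vectors

$$u'=s_0+s_1,\qquad v'=s_0+s_2,\qquad u'+v'=s_0+s_3$$

have norm $2t$, and $s_0$ lies below each of them. Now apply Lemma (3.3). ∎

**(4.3) LEMMA.** *For each $n\ge3$ there is a constant $c_n\in(0,\frac13]$ with the following property. If $0<\tau\le t_0$ and $p_1,\dots,p_n$ have pairwise overlaps at least $\tau$, then a vector $s\le p_1,\dots,p_n$ of norm $c_n\tau$ can be adjoined.*

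*Proof.* Let $n=3$ and $t=\tau/3$. By Lemma (3.5), successively adjoin vectors of norm $t$ with

$$a\le p_1,\,p_2;\qquad b\le p_1+a,\,p_3;\qquad c\le p_2+a,\,p_3+b.$$

This is possible because, by (3.4.2), the three overlaps involved are at least $3t$, $2t$, and $t$. By (3.4.3),

$$a+b\le p_1,\qquad a+c\le p_2,\qquad b+c\le p_3,$$

and the three vectors on the left have norm $2t$. Their sum is zero, so Lemma (4.2) supplies a vector of norm $t$ below all three. Thus $c_3=\frac13$ works.

Let $n\ge4$ and $\delta=\tau/(2n)$. We construct vectors $q_j\le p_1,p_2$ of norm $(j-2)\delta$ for $j=2,\dots,n$, starting with $q_2=0$. Given $q_{j-1}$, the vectors

$$p_1+q_{j-1},\qquad p_2+q_{j-1},\qquad p_j$$

have pairwise overlaps at least $\tau-2(n-3)\delta\ge3\delta$. By the case $n=3$, adjoin $s_j$ of norm $\delta$ below all three, and put $q_j=q_{j-1}+s_j$. By (3.4.3), $q_j$ has the required properties, and $q_{j-1},s_j\le q_j$.

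For $j\ge3$ we now have $s_j\le q_n$ and $s_j\le p_j$, so $(q_n|p_j)\ge\delta$. Apply induction to $q_n,p_3,\dots,p_n$, with $\delta$ in place of $\tau$. This proves the lemma with $c_n=c_{n-1}/(2n)$. ∎

**(4.4) LEMMA.** *Let $p_1,\dots,p_n$ be vectors and $r_1,\dots,r_n$ nonnegative numbers with $\|p_i+p_j\|\le r_i+r_j$ for all $i,j$. For every $\eta>0$, a vector $z$ with $\|z+p_i\|\le r_i+\eta$ for all $i$ can be adjoined.*

*Proof.* By repeating vectors we may assume $n\ge3$. Put $\tau=\min\{\eta/2,t_0\}$ and $\sigma=c_n\tau$. For a vector $z$ let $e_i=\|z+p_i\|-r_i$ and $e=\max_ie_i$. We show that if $e>\eta$, then $e$ can be lowered by at least $\sigma$. Starting from $z=0$, finitely many such steps suffice.

Let $I=\{i\mid e_i\ge e-\tau\}$. For $i,j\in I$, including $i=j$,

$$(z+p_i|z+p_j)=\tfrac12(e_i+e_j+r_i+r_j-\|p_i+p_j\|)\ge e-\tau\ge\tau.$$

Apply Lemma (4.3) to the vectors $z+p_i$, $i\in I$, repeated so as to form a list of length $n$. We obtain a vector $s$ of norm $\sigma$ below all of them. Replace $z$ by $z+s$. For $i\in I$, the value $e_i$ drops by $\sigma$. For $i\notin I$, the new value is at most $e-\tau+\sigma\le e-\sigma$. ∎

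*Proof of Theorem (1.5).* By Lemma (4.1) we may assume that a defect exists. We show by induction on the dimension that every normed space $(U',x)$ is an $R$-space. Lemmas (2.3) and (2.4) then give $R=Q$.

Dimension 0 is trivial, so write $U'=U\oplus\langle z_0\rangle$. By induction there is a norm-preserving linear map $\iota$ from $U$ into a reduced $R$-space. Extend $x$ to $U'\oplus\langle o\rangle$ with $x(o)=1$, and put $\iota(o)=\mathbf 1$. By (2.2), $\iota$ preserves the norm on $U\oplus\langle o\rangle$.

Apply Lemma (4.4) to the vectors $\iota(u)$ and the numbers $x(z_0+u)$, for $u\in U\oplus\langle o\rangle$. We obtain $z$ with

$$\|z+\iota(u)\|\le x(z_0+u)+\eta\qquad\text{for all such }u.$$

The inequality for $u+o$ reads $\|z+\iota(u)\|\ge x(z_0+u)-\eta$. Hence the norm

$$x_\eta(u+\epsilon z_0)=\|\iota(u)+\epsilon z\|\qquad(u\in U,\ \epsilon\in GF(2))$$

differs from $x$ by at most $\eta$ in each coordinate. It lies in $R(M_{U'})$ by Lemma (3.2)(b). Since $\eta$ is arbitrary and $R(M_{U'})$ is closed, $x\in R(M_{U'})$. ∎

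## 5. Convex Relaxations

Now let $R$ be a decomposable convex relaxation, not necessarily contained in $Q$. We find a change of coordinates that makes Theorem (1.5) applicable.

Let $T_n$ be the matroid on $n$ elements whose only cocircuit is the ground set. Its cycles are the sets of even size, and $P(T_3)=S$. Put $X_n=R(T_n)$ and $X=X_3$. These sets are invariant under permutations of the coordinates. Since $T_{n+1}\setminus e=T_n$ and $T_{m+1}\oplus_eT_{n+1}=T_{m+n}$, we have

$$(x,0)\in X_{n+1}\iff x\in X_n,\tag{5.1.1}$$

and, for $m,n\ge2$,

$$(x,x')\in X_{m+n}\iff(x,y)\in X_{m+1}\text{ and }(y,x')\in X_{n+1}\text{ for some }y.\tag{5.1.2}$$

**(5.2) LEMMA.**

(a) *$(a,b,0)\in X$ if and only if $a=b$.*

(b) *If $(a,b,c)\in X$, then $(1-a,1-b,c)\in X$.*

(c) *$(a,b,1)\in X$ if and only if $a+b=1$.*

*Proof.* (a) The set $X_2$ is a reflexive and symmetric relation on $[0,1]$. It is transitive, because $(a,y),(y,c)\in X_2$ gives $(a,0,c,0)\in X_4$ by (5.1.1) and (5.1.2). Suppose $X_2$ contains a point off the diagonal. By symmetry and convexity it then contains a neighborhood of $(t,t)$ for every $0<t<1$. So the open interval lies in one equivalence class. As $X_2$ is closed, it contains the vector $(0,1)$, which is not the incidence vector of a cycle.

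(b) We first show that $(1,1,y)\in X$ implies $y=0$. Otherwise convexity gives $(1,1,1/k)\in X$ for some positive integer $k$. Since $(j/k,(j+1)/k,1/k)\in S$, we get

$$(j/k,\,1,\,1,\,(j+1)/k)\in X_4\qquad(0\le j<k).$$

Chaining these vectors by (5.1.2) yields a point of $X_{2k+2}$ with one 0 and $2k+1$ ones. This is again impossible.

Now let $(a,b,c)\in X$. Composing it with $(1-a,1,a)\in S$ and $(b,1,1-b)\in S$ gives $(1-a,1-b,c,1,1)\in X_5$. Split off the last two coordinates by (5.1.2). The connecting value must be 0, and (5.1.1) finishes the argument.

(c) This follows from (a) and (b). ∎

We use a classical representation theorem; see Ling [14] or [11, Chapter 5].

**(5.3) THEOREM.** *Let $\ast$ be a continuous, commutative, associative, nondecreasing operation on $[0,1]$ with neutral element 0, such that $a\ast a>a$ for $0<a<1$. Then there is a continuous, strictly increasing function $g:[0,1]\to[0,\infty]$ with $g(0)=0$ and*

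$$g(a\ast b)=\min\{g(1),\,g(a)+g(b)\}.$$

**(5.4) LEMMA.** *$X=\varphi(S)$ for some admissible $\varphi$.*

*Proof.* Let $h(a,b)=\max\{c\mid(a,b,c)\in X\}$. This is a concave function on $[0,1]^2$. It is upper semicontinuous because $X$ is compact, and lower semicontinuous because it is concave on a polytope [18, Theorem 10.2]. By Lemma (5.2), $h(a,0)=a$, and $h(a,b)=1$ exactly when $a+b=1$. By concavity, $h(a,\cdot)$ is nondecreasing on $[0,1-a]$.

Put $a\ast b=h(a,b)$ if $a+b\le1$, and $a\ast b=1$ otherwise. This operation is continuous, commutative, and nondecreasing, with neutral element 0. Since $S\subseteq X$, we have $a\ast b\ge\min\{1,a+b\}$. Moreover, for $y\geq0$,

$$y\le a\ast b\iff(a',b',y)\in X\text{ for some }a'\le a,\ b'\le b.$$

The backward implication follows from monotonicity. For the forward implication, take such a point with third coordinate $a\ast b$ and scale it toward the origin.

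Using this equivalence twice, together with (5.1.2), we get

$$(a\ast b)\ast c=\max\{d\mid(a',b',c',d)\in X_4\text{ for some }a'\le a,\ b'\le b,\ c'\le c\}.$$

The right side is symmetric in $a,b,c$, so $\ast$ is associative.

Let $g$ be given by Theorem (5.3). Since $\frac12\ast\frac12=1$, the value $g(1)$ is finite, and we normalize it to 1. Then $g(a)+g(b)\ge1$ holds exactly when $a+b\ge1$. By continuity, $g(1-a)=1-g(a)$.

Lemma (5.2)(b) gives $h(a,b)=h(1-a,1-b)$. So on the whole square

$$g(h(a,b))=\min\{g(a)+g(b),\ 2-g(a)-g(b)\}.$$

By the same lemma and convexity, the fiber of $X$ over $(a,b)$ is the interval from $1-h(1-a,b)$ to $h(a,b)$. The function $g$ maps its lower end to $|g(a)-g(b)|$. Hence $g(X)=S$, and $\varphi=g^{-1}$ is admissible. ∎

We keep $h$, $\ast$, $g$, and $\varphi$ for the next three lemmas.

**(5.5) LEMMA.** *$g(R)=P$ or $g(R)=Q$.*

*Proof.* The sets $R'(M)=g(R(M))$ are closed, invariant under isomorphism, and satisfy (1.3.1)–(1.3.4). By Theorem (1.5) it suffices to show $P\subseteq R'\subseteq Q$.

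Since $R'(T_3)=P(T_3)$, deletions and 2-sums give $R'(T_n)=P(T_n)$ for all $n$. For a cocircuit $C$ of $M$ we have $M/(E\setminus C)\cong T_{|C|}$. So $R'(M)$ satisfies (1.2), and $R'\subseteq Q$. In particular, Lemma (2.4) applies to $R'$.

Let $C_1,\dots,C_n$ be all cycles of $M$, and let $y=\sum_j\mu_j\chi^{C_j}$ be a convex combination. The unit vectors of $GF(2)^n$ and their sum describe $T_{n+1}$, and $(\mu_1,\dots,\mu_n,1)\in P(T_{n+1})$. Hence $GF(2)^n$ can be made into an $R'$-space in which the unit vectors have norms $\mu_j$ and their sum has norm 1.

Subadditivity, applied to a set $J\subseteq\{1,\dots,n\}$ and to its complement, forces $\|\chi^J\|=\sum_{j\in J}\mu_j$. The incidence vectors of the sets $\{j\mid e\in C_j\}$, $e\in E$, describe $M$, and their norms are the numbers $y_e$. Thus $y\in R'(M)$. ∎

**(5.6) LEMMA.** *If $g(R)=P$, then $g$ is the identity.*

*Proof.* Fix $0<a<1$. Take a probability space with three points of masses $g(a)$, $\frac12(1-g(a))$, $\frac12(1-g(a))$. On a space with basis $s,u,v$, define measure norms $x^0$ and $x^1$ by

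$$A_s=\{1\},\qquad A_u=\{1,2\},\qquad A_v=\{1,2\}\text{ for }x^0,\qquad A_v=\{1,3\}\text{ for }x^1.$$

They agree on $s,u,v,u+s,v+s$. On the pair $(u+v,\,u+v+s)$, the values of $\varphi(x^0)$ are $(0,a)$ and those of $\varphi(x^1)$ are $(1-a,1)$.

Since $R=\varphi(P)$ is convex,

$$x=g\bigl((1-\theta)\varphi(x^0)+\theta\varphi(x^1)\bigr)$$

is a measure norm for $0\le\theta\le1$. It still satisfies $s\le u$ and $s\le v$. For a measure norm this implies $x(u+v+s)=x(s)+x(u+v)$. With $b=\theta(1-a)$, the equation reads $g(a+b)=g(a)+g(b)$. Thus $g$ is additive. Being continuous with $g(1)=1$, it is the identity. ∎

**(5.7) LEMMA.** *If $X$ is a polytope, then $g$ is the identity.*

*Proof.* Now $h$ is the minimum of finitely many affine functions. Let $H$ be the minimum of those that vanish at the origin. Then $h\le H$ on the square, with equality near the origin. On the nonnegative quadrant, $H$ is concave and positively homogeneous. By homogeneity it inherits from $\ast$ associativity, the neutral element 0, and the inequality $H(a,b)\ge a+b$.

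There is a constant $\kappa\ge1$ with $H(a,b)=a+\kappa b$ whenever $b/a$ is small enough. For small $b>0$ we obtain

$$1+2\kappa b=H(H(1,b),b)=H(1,H(b,b))=1+\kappa bH(1,1).$$

So $H(1,1)=2=H(2,0)=H(0,2)$. Concavity and homogeneity give $H(a,b)=a+b$. Therefore $a\ast b=\min\{1,a+b\}$, and $g$ is again additive. ∎

*Proof of Theorem (1.6).* By Lemmas (5.4)–(5.6), a decomposable convex relaxation is $P$ or $\varphi(Q)$ with $\varphi$ admissible. By Lemma (5.7), a polyhedral one is $P$ or $Q$.

Conversely, $P$ and $Q$ are decomposable by Theorem (1.4). Let $\varphi$ be admissible. The sets $\varphi(Q(M))$ are closed and have the same 0/1-vectors as $Q(M)$. They satisfy (1.3.1)–(1.3.4), because $\varphi$ is a bijection fixing 0. By Lemmas (2.3) and (2.4), $\varphi(Q(M))$ is the image under $y\mapsto(y(v_e))_{e\in E}$ of

$$\{y:V\to[0,1]\mid y(0)=0,\ (y(u),y(v),y(u+v))\in\varphi(S)\text{ for all }u,v\}.$$

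Hence it is convex. The convex set $\varphi(S)$ contains the vertices of $S$, so it contains $S$. Thus $\varphi(Q(M))\supseteq Q(M)\supseteq P(M)$. ∎

## 6. Examples and Cut Polytopes

**Relaxations that commute with minors.** For $k\ge2$, let $Q_k(M)$ consist of the vectors $(x(v_e))_{e\in E}$, where $x$ ranges over the norms that are measure norms on every subspace of dimension at most $k$. This property of $x$ is preserved under composition with linear maps. Contraction of $e$ omits $v_e$, and deletion of $e$ passes to $V/\langle v_e\rangle$. It follows that $Q_k$ is a well-defined polyhedral relaxation satisfying (1.3.1) and (1.3.2).

Let $\dim V=k+1$. The function with value $2^{k-1}/(2^k-1)$ on all nonzero vectors lies in $Q_k(M_V)$, since on each hyperplane it is the average of the nonzero functionals. It does not lie in $Q_{k+1}(M_V)=P(M_V)$, where the average coordinate is at most $2^k/(2^{k+1}-1)$. So

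$$Q=Q_2\supsetneq Q_3\supsetneq Q_4\supsetneq\cdots\supsetneq P.$$

Thus the rules for minors alone admit infinitely many polyhedral relaxations. By Theorem (1.5), every $Q_k$ with $k\ge3$ violates the Y-sum rule.

**A continuum of admissible functions.** For $\beta>0$, let $\varphi(t)$ be proportional to $\int_0^t\sin^\beta(\pi s)\,ds$, with $\varphi(1)=1$. The upper boundary $h$ of $\varphi(S)$ satisfies $h(\varphi(s),\varphi(t))=\varphi(s+t)$ for $s+t\le1$. When $s$, $t$, and $r=1-s-t$ are positive, differentiation shows that the Hessian of $-h$ is congruent to

$$\begin{pmatrix}\cot\pi r+\cot\pi s&\cot\pi r\\ \cot\pi r&\cot\pi r+\cot\pi t\end{pmatrix}.$$

This matrix has positive diagonal entries and determinant 1. Thus $h$ is concave below the line $a+b=1$, and by symmetry also above it. It attains its maximum at every point of that line, so it is concave on the square. The lower boundary $1-h(1-a,b)$ is then convex, and $\varphi$ is admissible. Different values of $\beta$ give different relaxations, since $h(b,b)/b\to2^{\beta+1}$ as $b\to0$.

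**Cut polytopes.** Our proofs use matroids that are not cographic. For relaxations defined only on graphs we obtain a weaker statement from the theory of median spaces. Write $P(G)$ and $Q(G)$ for the polytopes of the cographic matroid of $G$.

A **median** of three points of a pseudometric space is a point $m$ with $d(a,m)+d(m,b)=d(a,b)$ for any two $a,b$ of them. If every triple has a median, and any two medians of a triple are at distance 0, then the space embeds isometrically in an $L_1$-space [5, Theorem 1.1]. Its metric on any finite subset is then a nonnegative combination of cut vectors [6, Section 4.2].

**(6.1) THEOREM.** *Let sets $P(G)\subseteq R(G)\subseteq Q(G)$ be given for all simple graphs, invariant under isomorphism. Assume that*

(i) *$R(H)$ is the projection of $R(G)$ for every subgraph $H$ of $G$;*

(ii) *if $G$ is the union of graphs $G_1,G_2$ that meet in a triangle, then $R(G)$ contains every vector whose restrictions lie in $R(G_1)$ and $R(G_2)$.*

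*Then either $R(G)=P(G)$ for all $G$, or $R(K_5)$ contains a positive multiple of the path metric of $K_{2,3}$.*

*Proof.* By (i) it suffices to consider a point $d\in R(K_n)$ with $n\ge3$. We view $d$ as a pseudometric on a set $A$. By (i) and (ii), a new point with prescribed distances to three old points can be added whenever the four points give a vector of $P(K_4)$.

First add a point $\bar o$ at distance 1 from some $o\in A$. Such a vector of $P(K_4)$ is obtained by writing a triangle through $o$ as a convex combination of cuts and putting $\bar o$ opposite to $o$ in each cut. A median of any triple can also be added: the resulting star metric is a combination of three cuts whose total weight is half the perimeter, hence at most 1. Countably many steps produce a space in which every triple has a median and every finite subset gives a point of $R$.

Suppose $a,b,c$ have medians $m,m'$ at distance $2t>0$. Let $a'$ be a median of $a,m,m'$, and define $b',c'$ likewise. Since $d(a,m)=d(a,m')$, we have $d(a',m)=d(a',m')=t$ and $d(a,a')=d(a,m)-t$. Therefore

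$$2t\ge d(a',b')\ge d(a,b)-d(a,a')-d(b,b')=2t.$$

The other pairs are similar. So $m,m',a',b',c'$ carry $t$ times the metric of $K_{2,3}$.

Otherwise $d$ is, on $A\cup\{\bar o\}$, a combination of nonempty cuts with positive coefficients. We have $d(o,p)+d(p,\bar o)=1=d(o,\bar o)$ for all $p$, so each of these cuts separates $o$ from $\bar o$. The coefficients therefore add up to 1, and $d\in P(K_n)$. ∎

The metric of $K_{2,3}$ violates $\sum_{i<j}b_ib_jx_{ij}\le0$ both for $b=(-1,-1,1,1,1)$ and for $b=(-3,-3,2,2,2)$. The first is a pentagonal inequality. The second follows from positive semidefiniteness of the matrix $(1-2x_{ij})$. So a relaxation as in Theorem (6.1) that enforces either constraint on $K_5$ is exact for all graphs. In particular, the semidefinite relaxation of max-cut with triangle inequalities violates (ii), because it contains the point $(\frac58,\dots,\frac58)\notin P(K_5)$.

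## 7. Conclusions and Extensions

The composition rules of [9] characterize $P$ and $Q$ among the polyhedral relaxations defined on all binary matroids. The proof of Theorem (1.5) uses only the inclusion $R(M_1)\oplus_YR(M_2)\subseteq R(M_1\oplus_YM_2)$ of (1.3.4). So if a relaxation commutes with contraction and lies strictly between $P$ and $Q$, then there are two feasible points that agree on a triad and whose Y-sum is infeasible.

Two questions remain open. We do not know whether Y-sums can be replaced by 2-sums in Theorem (1.5). Nor do we know whether the second alternative of Theorem (6.1) forces $R=Q$ when the sets $R(G)$ are closed. Our argument does not carry over to graphs, because Lemma (4.3) glues along the triad $a+b$, $a+c$, $b+c$, and in a graph this step would require gluing along four nodes.
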